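# Quasi-Polynomial Formulations for Mixed-Integer Dual Network Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a totally unimodular matrix with $n$ columns and at most two nonzero entries per row, such as the edge-node incidence matrix of a bipartite graph. We prove that, for every real vector $b$ and every set $I$ of columns, the convex hull of
$$\{x : Ax\ge b,\ x_i \text{ integer for all } i\in I\}$$
is the projection of a polyhedron defined by equations and $2^{O(\log^7 n)}$ inequalities. The known general formulation grows with the number of fractional parts taken at the vertices, which can be exponential in $n$. Ours is exact, and the bound does not depend on $b$. The result concerns size only: we give no efficient algorithm for writing the formulation down. The proof combines flows over time with a locally decodable code.

## 1 Introduction

Let $A$ be a totally unimodular matrix with $n$ columns and at most two nonzero entries in each row. For a real vector $b$ and a set $I$ of columns, we study the *mixed-integer dual network set*
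$$X(A,b,I)=\{x\in\mathbb R^n : Ax\ge b,\ x_i\in\mathbb Z \text{ for all } i\in I\}.$$
The mixed-integer vertex covers of a bipartite graph, studied by Conforti, Gerards and Zambelli [3], form such a set.

An *extended formulation* of a polyhedron is a system of linear equations and inequalities whose solution set is mapped linearly onto that polyhedron. Its *size* is its number of inequalities.

Section 2 defines our formulation for a bounded form of the problem. Section 3 describes the valid inequalities by flows over time, and Section 4 gives two procedures for searching in these flows. Section 5 proves that the formulation is exact. Section 6 removes the dependence on $b$.

### 1.1 The Main Result

**Theorem 1.** *Let $A$ be totally unimodular, with $n\ge2$ columns and at most two nonzero entries per row. For every real $b$ and every $I$, the polyhedron $\mathrm{conv}(X(A,b,I))$ has an extended formulation of size $2^{O(\log^7 n)}$.*

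The integer variables need not be bounded, and nothing is assumed on the underlying graph. The bound is quasi-polynomial, and we do not decide whether a polynomial bound holds. We have not tried to optimize the exponent.

The theorem also limits what these sets can express. The perfect matching polytope of $K_m$ has no extended formulation of size $2^{o(m)}$ [14]. So it can be a linear image of $\mathrm{conv}(X(A,b,I))$ only if $n\ge 2^{\Omega(m^{1/7})}$.

### 1.2 The Bounded Case

Let $V$ be a set of nodes, $I\subseteq V$ a set of *terminals*, and $o\in I$. Let $E$ consist of all ordered pairs of distinct nodes. Given $b\in\mathbb Z^E$ and a positive integer $K$, the *slack* of the arc $e=uv$ is $s_e(x)=x_v-x_u-b_e$. Define
$$X=\{x\in\mathbb Z^V : s(x)\ge0,\ x_I\in K\mathbb Z^I\},\qquad X_0=\{x\in X: x_o=0\}.$$
The set $X_0$ is finite, and we assume it is nonempty. By total unimodularity, its convex hull is unchanged if the coordinates outside $I$ are allowed to be real.

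**Theorem 2.** *If $|V|\le N$, $K\le 2^N$ and $|b_e|\le2^N$ for all $e\in E$, then $\mathrm{conv}(X_0)$ has an extended formulation of size $2^{O(\log^7N)}$.*

We may assume that $N$ is large, and that $b_{ij}=\min\{x_j-x_i:x\in X\}$ for terminals $i,j$. Logarithms are binary, and *polynomial* means $N^{O(1)}$. All implied constants are absolute.

The idea of the proof is as follows. The slack $M(x)$ of a valid inequality is a sum of nonnegative terms, which can be evaluated by comparing $x$ with certain thresholds. These thresholds range over exponentially many values, so the formulation cannot have a variable for each of them. It can perform the comparisons by hashing, but then it makes errors. We charge the errors to *witnesses*, which are short conditions on $x$ that force $M(x)$ to be positive. The surplus that the witnesses provide exceeds the total error.

### 1.3 The Motivation

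Dual network sets generalize the mixing set [7] and other relaxations of lot-sizing problems [13]. Conforti, Di Summa, Eisenbrand and Wolsey [2] gave an extended formulation with one variable for each node and each fractional part occurring at a vertex. It is compact when $b$ has a small common denominator, but they showed that there can be exponentially many fractional parts.

In the original space, the convex hull was described for half-integral $b$ in [3], for certain special graphs in [4], and for a single integer variable in [5]. Zambelli [18] recently proved that linear optimization over these sets is strongly polynomial. This gives no bound on the size of a formulation, as the matching polytope shows. Polynomial-time optimization is known to yield a small representation by the difference of two linear programs [11], whereas we ask for a single one. To our knowledge, no subexponential bound in $n$ was known for general $b$.

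Several ingredients of the proof are borrowed.

- The formulation is of Sherali–Adams type [17], and we use it to simulate a randomized protocol, as in [6].
- The lattice property of $X$ also underlies [18]. Lemma 7 is a periodic version of the chain-decomposable flows of Hoppe and Tardos [8].
- Comparing numbers by a hashed binary search goes back to Nisan [12], and decoding along random lines to Beaver and Feigenbaum [1]. Kalai, Raz and Rothblum [10] use such codes against distributions that are only locally consistent.
- Hrubeš [9] absorbs a small signed term in a nonnegative surplus, in a different setting.

## 2 The Extended Formulation

Let $\Omega$ be the set of integer vectors $x$ with $x_o=0$, $\|x\|_\infty\le 2^N$ and $x_I\in K\mathbb Z^I$. Then $X_0\subseteq\Omega$, but slacks may be negative on $\Omega$. Write $\varphi_v=x_v\bmod K$.

The *registers* are the functions $x_v-x_u$ and $x_v-K\lfloor x_u/K\rfloor$ for $u,v\in V$, and $s_e$ for $e\in E$. The *word* of a register $R$ consists of the $N+3$ binary digits of $\lfloor R/K\rfloor+2^{N+2}$, followed by the $N$ binary digits of $R\bmod K$. The lexicographic order of words agrees with the order of numbers, and the first digit gives the sign.

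The *basic features* of $x$ are:

- the digits of the words of all registers;
- the truth values of $s_e\ge2^k$ and of $(s_e\bmod K)\ge2^k$, for $e\in E$ and $0\le k\le N+2$;
- for $e=uv$, the number $d_e=\varphi_u+(s_e\bmod K)-\varphi_v$.

The number $d_e$ takes at most three values, since it is congruent to $-b_e$ modulo $K$ and lies in $(-K,2K)$. A *condition* prescribes the values of some basic features. We identify it with the corresponding subset of $\Omega$.

A *tree* is a decision tree with two kinds of queries. One asks for a basic feature. The other names a register and a constant word, and asks for the length of their longest common prefix. In particular, one query compares a register with a constant and locates a digit where they differ. A leaf is *false* if no point of $\Omega$ reaches it. We fix a depth $D=O(\log^2N)$, large enough for the trees of Section 5.

**Lemma 3.** *Fix a condition on at most $5D$ basic features, and at most $5D$ registers with a prefix length for each. There is a Boolean formula of size $2^{O(\log^3N)}$ that, given the digits of the prefixes, decides whether some point of $\Omega$ satisfies the condition and has these prefixes.*

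*Proof:* Only $O(D)$ nodes are involved. Take as unknowns the quotients and remainders modulo $K$ of their coordinates and of the registers involved. Guess the carries between remainders and quotients, and guess which part decides each comparison with a constant. There are $2^{O(D)}$ guesses.

After guessing, we have $O(D)$ linear equations and inequalities, each with $O(1)$ terms and coefficients $\pm1$. The unknowns have $O(N)$ digits, some of which are prescribed. A nondeterministic branching program with $2^{O(D)}$ states checks such a system by guessing the digits, starting from the least significant. Halving the program recursively, as in [15], gives a formula of size $2^{O(D\log N)}$. □

There are $N^{O(D)}$ choices in Lemma 3, and we fix a formula for each. The value of a gate of one of these formulas, evaluated on the true digits of $x$, is a *gate feature*.

Let $\nu=\lceil\log(2N+3)\rceil$, and identify the positions in a word with distinct points of $\{0,1\}^\nu$. Let $\mathbb F$ be a field of order $2^{\Theta(\log^3N)}$, with a sufficiently large constant. For a word $\omega$, let $H_l(\omega,\cdot)$ be the multilinear polynomial over $\mathbb F$ that equals $\omega_k$ at the positions $k\le l$ and vanishes on the rest of $\{0,1\}^\nu$. The *hash features* of $x$ are the values $H_l(\omega,\rho)$, where $\omega$ is the word of a register and $\rho\in\mathbb F^\nu$.

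Altogether there are $2^{O(\log^4N)}$ features. Let $r=\Theta(\log^3N)$, again with a sufficiently large constant. The unknown of our formulation is a linear functional $\mathbb E$ on the real functions on $X_0$, subject to
$$\mathbb E[1]=1,\qquad \mathbb E[1_B]\ge0\ \text{ for every event $B$ prescribing at most $r$ features.}\tag{1}$$
It is mapped to the point $\bar x=\mathbb E[x]$.

System (1) has $2^{O(\log^7N)}$ inequalities. Since $x$ is an affine function of the digits, one can also take the numbers $\mathbb E[1_B]$ as the variables, subject to the linear relations among the functions $1_B$ on $X_0$.

Every probability distribution on $X_0$ satisfies (1). Theorem 2 therefore amounts to showing that $\bar x\in\mathrm{conv}(X_0)$ for every solution $\mathbb E$, which we now fix.

**Observation 4.** *If $g\ge0$ on $X_0$ and $g$ can be computed by adaptively reading at most $r$ features, then $\mathbb E[g]\ge0$. Moreover $s(\bar x)\ge0$, since on $X_0$ each slack is a nonnegative combination of its digits.*

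A tree is *simulated* with a uniformly random seed $\rho\in\mathbb F^\nu$. Basic features are read directly. To compare the word $\omega'$ of a register with a constant word $\omega$, we use binary search to find $l$ such that $H_l(\omega',\rho)=H_l(\omega,\rho)$ and either $l$ is the full length or the values of $H_{l+1}$ differ. We then answer $l$. In the second case the digits in position $l+1$ do differ, but earlier digits may differ as well.

The simulation reads $O(\log N)$ features per query. When a function depends on the seed, $\mathbb E$ includes the average over $\rho$. Put $\delta=2^{-\log^3N}$.

**Lemma 5.** *Let $B$ be a condition on at most $D$ basic features, and simulate a tree of depth at most $5D$. Then $\mathbb E[1_B\,1_{\rm false}]\le\delta\,\mathbb E[1_B]$, where $1_{\rm false}$ indicates that a false leaf is reached.*

*Proof:* Let $\omega'$ be the word of a register, $\omega$ a constant word, and $k\le l$. Put $H=H_l(\omega',\cdot)-H_l(\omega,\cdot)$. If $\omega'_k\ne\omega_k$, then $H(k)\neq0$, so $H$ vanishes at no more than $\nu$ of the points $k+t\rho'$, $t\in\mathbb F\setminus\{0\}$, for any fixed $\rho'$. The values of $H$ on this line are determined by $\nu+1$ features. Apply Observation 4 to the average over $t$, and then average over $\rho'$. This gives
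$$\mathbb E\big[1_B\,1[\omega'_k\ne\omega_k]\,1[H(\rho)=0]\big]\le\frac{\nu}{|\mathbb F|-1}\,\mathbb E[1_B].\tag{2}$$

Now fix a false leaf. The answers on its path give values of basic features and *claimed* prefixes. The corresponding formula of Lemma 3 rejects the claimed prefixes. It accepts the true prefixes of every $x$ whose simulation reaches the leaf.

Call a gate or an input *wrong* if its values on the claimed and on the true digits differ. Thus the output gate is wrong whenever the leaf is reached. The indicator that a gate is wrong is at most the sum of these indicators over its children. This inequality involves three features, so Observation 4 applies to it after multiplication by $1_B$ and by the indicator of the leaf.

Iterating, we bound the contribution of the leaf by a sum over the inputs of the formula. Each summand is bounded by (2). There are $2^{O(\log^3N)}$ leaves and inputs, so the lemma follows from the choice of $\mathbb F$. □

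## 3 Valid Inequalities and Flows over Time

Fix $c\in\mathbb R^V$. We write $\wedge$ and $\vee$ for the coordinatewise minimum and maximum. The set $X$ is closed under both operations and under translation by $\pm K\mathbf 1$. So is $Z=\{x_I:x\in X\}$.

The *fibre* of $z\in Z$ is the set of real vectors $x$ with $s(x)\ge0$ and $x_I=z$. Let $f(z)$ be the minimum of $cx$ on this fibre. The dual solutions are the *flows*, that is, the vectors $y\in\mathbb R_+^E$ with net inflow $c_v$ at each $v\notin I$. Let $y(z)$ be the lexicographically smallest optimal flow.

**Observation 6.**

*(i) $Z=\{z\in K\mathbb Z^I: z_j-z_i\ge b_{ij}\text{ for all distinct } i,j\in I\}$.*

*(ii) For $z,z'\in Z$, the vector $y(z)-y(z')$ is a sign-consistent positive combination of at most $|E|$ signed paths. Each path joins two terminals and has no terminal in its interior.*

*Proof:* (i) Given such a $z$, choose for all $i,j\in I$ a point $x^{ij}\in X$ with $x^{ij}_i=z_i$ and $x^{ij}_j\le z_j$. Then $\bigvee_i\bigwedge_jx^{ij}$ lies in the fibre of $z$.

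(ii) Take a sign-consistent decomposition into such paths and cycles. A cycle could be subtracted from $y(z)$ and added to $y(z')$. By optimality of both flows, it would change neither objective. One of the two changes would then contradict lexicographic minimality. □

Let $\bar z\in\mathbb R^I$ satisfy $\bar z_j-\bar z_i\ge b_{ij}$ for all distinct $i,j\in I$. The points $z(\theta)=K\lfloor \bar z/K+\theta\mathbf 1\rfloor$ belong to $Z$, and $\bar z=\int_0^1z(\theta)\,d\theta$.

**Lemma 7.** *There are nonnegative $K$-periodic step functions $y_e(t)$, $e\in E$, with integer breakpoints and polynomially many jumps per period, such that on all fibres*
$$M(x):=\sum_{e=uv}\int_{x_u}^{x_v-b_e}y_e(t)\,dt=cx-\ell(x_I).\tag{3}$$
*Here $\ell$ is affine and $\ell(\bar z)=\int_0^1f(z(\theta))\,d\theta$. Moreover, for $v\notin I$ and all $t$,*
$$\sum_{e\text{ into }v}y_e(t-b_e)-\sum_{e\text{ out of }v}y_e(t)=c_v.\tag{4}$$

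*Proof:* Choose a maximal chain $z^0<\dots<z^m=z^0+K\mathbf 1$ in $Z$ that contains $z(\theta)$ for all $\theta\in[0,1]$. Then $m\le N$. Extend the chain by $z^{a+m}=z^a+K\mathbf 1$ for all integers $a$.

Let $y^a=y(z^a)$, and let $x^a$ be the least optimal point in the fibre of $z^a$. It is integral. Also $x^{a-1}\le x^a$, because $x^{a-1}\wedge x^a$ and $x^{a-1}\vee x^a$ are optimal in the same two fibres.

Write $y^a-y^{a-1}=\sum_Pw_P\chi^P$ as in Observation 6, periodically in $a$. Call these the paths of *step* $a$. The forward arcs of such a path $P$ have $y^a_e\ge w_P$ and are tight at $x^a$. Its backward arcs have $y_e^{a-1}\ge w_P$ and are tight at $x^{a-1}$.

Let $\tau^P$ be the potential on the nodes of $P$ that makes all its arcs tight and agrees with $x^{a-1}$ at its last node. Along $P$, the difference $x^{a-1}-\tau^P$ is nondecreasing and $x^a-\tau^P$ is nonincreasing. Hence
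$$x^{a-1}_v\le\tau^P_v\le x^a_v\qquad\text{for every node $v$ of }P.\tag{5}$$

For $e=uv$ and any $a$ with $x_u^a\le t$, define
$$y_e(t)=y^a_e+\sum w_P\chi_e^P,$$
where the sum is over the paths through $e$ of steps greater than $a$ with $\tau^P_u\le t$. By (5), this does not depend on $a$. On $[x_u^{a-1},x_u^a)$ it equals $y_e^{a-1}$ plus some of the terms of step $a$, so it is nonnegative.

Each path through $v\notin I$ enters and leaves $v$ at the same time $\tau_v^P$, which gives (4). At a terminal, the left side of (4) is periodic, so its primitive is affine on $K\mathbb Z$. This proves (3) for some affine $\ell$.

Finally, (5) gives $y_e(t)=y_e^a$ for $x_u^a\le t<x_v^a-b_e$. By complementary slackness $M(x^a)=0$, that is, $\ell(z^a)=f(z^a)$ for all $a$. □

The function $M$ is nonnegative on the fibres and invariant under translation by $K\mathbf 1$. For $x,x'\in X$, we have
$$M(x\wedge x')+M(x\vee x')=M(x)+M(x'),\qquad y(x_I)\,s(x)=cx-f(x_I)\le M(x).\tag{6}$$

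Let $Y_{e,v}$ be a primitive of $y_e(t)$ if $v$ is the tail of $e$, and of $y_e(t-b_e)$ if $v$ is its head. Let $\mathrm{dev}(Y,S)$ be the least uniform distance, on the interval $S$, between $Y$ and an affine function.

**Lemma 8.** *Let $x\le x'$ be points of $X$ in the same fibre, with $M(x),M(x')\le\varepsilon$. If $S\subseteq[x_v,x'_v]$ is an interval of length at most $K$, then $\mathrm{dev}(Y_{e,v},S)\le N^{O(1)}\varepsilon$ for every arc $e$ incident with $v$.*

*Proof:* Let $z=x_I$ and fix a step $a$. Put $\xi=(x\vee x^{a-1})\wedge x^a$ and $\xi'=(x'\vee x^{a-1})\wedge x^a$. By (6), $M(\xi),M(\xi')\le\varepsilon$. Since the chain is maximal, both points lie in the fibre of $z^{a'}$ for some $a'\in\{a-1,a\}$.

Let $\lambda=\xi'-\xi$. Thus $\lambda_u$ is the length of $[x_u,x'_u]\cap[x_u^{a-1},x^a_u]$. The vector $\lambda$ is also the difference of $(x^a\vee x)\wedge x'$ and $(x^{a-1}\vee x)\wedge x'$. These two points lie in the fibre of $z$ and have $M\le2\varepsilon$. By (6), every arc $g=uu'$ satisfies
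$$\max\{y_g(z),y^{a'}_g\}\,|\lambda_{u'}-\lambda_u|\le2\varepsilon .$$
Since $\lambda$ vanishes on terminals, a path of weight $w$ through $v$ in the decomposition of $y(z)-y^{a'}$ has $w\lambda_v\le2N\varepsilon$. Hence $\lambda_v\,|y_e(z)-y_e^{a'}|\le2N^3\varepsilon$.

Next let $P$ be a path of step $a$ through $v$, and follow it from $v$ to its end. If $a'=a-1$, then $\xi'-\tau^P$ ends at zero. It decreases only on backward arcs, and there by their slack at $\xi'$. So (6) gives $w_P(\xi'_v-\tau_v^P)\le\varepsilon$. If $a'=a$, then $\xi-\tau^P$ ends at a nonnegative value and increases only on forward arcs. So $w_P(\tau_v^P-\xi_v)\le\varepsilon$.

In both cases, the integral of $|Y_{e,v}'-y_e^{a'}|$ over $[\xi_v,\xi'_v]$ is at most $N^2\varepsilon$. At most $N+1$ steps contribute to $S$. Therefore the integral of $|Y'_{e,v}-y_e(z)|$ over $S$ is at most $N^{O(1)}\varepsilon$. □

Cut the real line at the jumps of $y_e$ and at the multiples of $K$. Subdivide each resulting interval on which $y_e>0$ into $O(N)$ *pieces* with integer ends, periodically. We require that each piece has length 1, or that its distance from both ends of the interval is at least its length. Doubling the lengths from both ends achieves this. The *height* $w$ of a piece $W$ is the value of $y_e$ on it.

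Put $m_e=\int_0^Ky_e$. For $\varepsilon>0$, let $F^\varepsilon$ be the set of $x\in X$ such that, for every arc $e=uv$ and each of its pieces $W$,
$$m_e\lfloor s_e(x)/K\rfloor\le\varepsilon,\qquad w\,\big|W\cap[x_u,x_v-b_e]\big|\le\varepsilon.\tag{7}$$
The first constraint is an upper bound on $s_e$. Let $W=[\alpha,\alpha']$ and $l=\lfloor\varepsilon/w\rfloor$. The second constraint is vacuous if $l\ge|W|$, and otherwise it reads
$$x_v-b_e>\alpha+l\ \Longrightarrow\ x_u\ge\min\{x_v-b_e,\alpha'\}-l.\tag{8}$$
Hence $F^\varepsilon$ is closed under $\wedge$, $\vee$ and translation by $\pm K\mathbf 1$. For a polynomial $L$ and all $x\in X$,
$$M(x)\le\varepsilon\ \Longrightarrow\ x\in F^\varepsilon\ \Longrightarrow\ M(x)\le L\varepsilon.$$

For a list $\Gamma$ of *difference inequalities* $x_v-x_u\ge\beta$, with $\beta$ integer, let $F^\varepsilon(\Gamma)$ be the set of points of $F^\varepsilon$ that satisfy $\Gamma$. It has the same closure properties. Differences of coordinates are bounded on $X$, so the greatest and least elements used below exist.

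A *test of level $\varepsilon$* consists of a node $v$, a terminal $i$, a possibly empty interval of length at most $2K$, and possibly a *premise* $s_e\ge2^k$. We require that $x_v-x_i$ lies in the interval for all $x\in F^\varepsilon$ satisfying the premise. A point $x\in\Omega$ *fails* the test if it satisfies the premise and $x_v-x_i$ is outside the interval. Otherwise it *passes*.

**Lemma 9.** *Let $S=[t_1,t_2]\subseteq[0,K-1]$, and suppose that $\mu=\max_e\mathrm{dev}(Y_{e,v},S)$ is positive. There are a test of level $\mu/N^{O(1)}$ and a $0/1$ function $\zeta$ of one digit such that, for all $x\in\Omega$ passing the test,*
$$\varphi_v\le t_1\ \Rightarrow\ \zeta=0,\qquad \varphi_v\ge t_2\ \Rightarrow\ \zeta=1.\tag{9}$$

*Proof:* Let $a$ be the greatest point of $F^\varepsilon$ with $a_v\le t_1$, and $a'$ the least one with $a'_v\ge t_2$. If $a'_I\le a_I$, then Lemma 8 applies to $a$ and $a\vee a'$ and gives $\mu\le N^{O(1)}\varepsilon$. So, for a suitable $\varepsilon=\mu/N^{O(1)}$, some terminal $i$ has $a'_i>a_i$.

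Translate a point of $F^\varepsilon$ so that $x_i=a_i$, and then so that $x_i=a_i+K$. We find
$$t_1-K<x_v-x_i+a_i<t_2 .$$
This is the test. If $x\in\Omega$ passes it, the middle expression equals $\varphi_v$ when $\varphi_v\le t_1$, and $\varphi_v-K$ when $\varphi_v\ge t_2$. The parity of $\lfloor(x_v-x_i)/K\rfloor$ distinguishes these cases. □

A *class* of the arc $e=uv$ is a condition that requires $s_e\ge0$, fixes $d_e=d$, and requires either $s_e\bmod K=0$ or $2^k\le s_e\bmod K<2^{k+1}$. In the latter case we say that it has *index* $k$. On a class we write
$$p=\varphi_u,\qquad q=p+(s_e\bmod K)=\varphi_v+d .$$

**Lemma 10.** *Let $C$ be a class of $e$ of index $k$. Let $W=[\alpha,\alpha']$ be a piece of $e$ of height $w$, and put $\lambda=\min\{2^k,|W|\}$. There are two tests of level $w\lambda/(2L)$ and a $0/1$ function $\zeta_W$ of one digit with the following property. Every $x\in C$ passing both tests has either $\zeta_W=0$ and $q\le\alpha$, or $\zeta_W=1$ and $p\ge\alpha'$.*

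*Proof:* Let $\varepsilon=w\lambda/(2L)$, and let $\Gamma$ be the premise $s_e\ge2^k$. If $F^\varepsilon(\Gamma)$ is empty, use tests with an empty interval.

Otherwise, note that a point of $X$ satisfying $\Gamma$, for which $[x_u,x_v-b_e]$ overlaps $W$ in positive length, has $M\ge w\lambda$ by the choice of the pieces. Hence each point of $F^\varepsilon(\Gamma)$ has $x_v-b_e\le\alpha$ or $x_u\ge\alpha'$. Let $a$ be the greatest point of the first kind and $a'$ the least of the second.

If $a'_I\le a_I$, the segment from $a$ to $a\vee a'$ lies in one fibre. It contains a point with $x_u=\alpha$, $s_e\ge2^k$ and $M\le L\varepsilon$, which contradicts (3). So $a'_i>a_i$ for some terminal $i$. Translating as before, we obtain on $F^\varepsilon(\Gamma)$
$$\alpha'-K\le x_u-x_i+a_i\le x_v-b_e-x_i+a_i\le\alpha .$$
The two tests require the two middle expressions to lie in $[\alpha'-K,\alpha]$.

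If $x\in C$ passes both, then $s_e<K$ and $[p,q]\subseteq[\alpha'-K,\alpha]+\kappa K$, where $\kappa=-\lfloor(x_u-x_i+a_i)/K\rfloor$. Put $\zeta_W=1[\kappa\ge1]$. Only two consecutive values of $\kappa$ can occur, so a parity digit determines $\zeta_W$. □

## 4 Two Search Procedures

An *$\varepsilon$-derivation* from a condition $B$ is a list of difference inequalities. Each of them must be valid either for the points of $B$ that satisfy the preceding ones, or for the points of $F^\varepsilon$ that satisfy the preceding ones.

We call $B$ an *$\varepsilon$-witness* if it has an $\varepsilon$-derivation $\Gamma$ with $F^\varepsilon(\Gamma)=\emptyset$, and both $B$ and $\Gamma$ have length at most $C_1\log N$. Here $C_1$ is a constant given by the proof of the next lemma. A witness is disjoint from $F^\varepsilon$. Derivations and witnesses remain so when $\varepsilon$ decreases.

**Lemma 11.** *For every test of level $\varepsilon$ there is a tree of depth $O(\log^2N)$ that, on every $x^*\in\Omega$ failing the test, reads the features of an $(\varepsilon/N^{O(\log N)})$-witness containing $x^*$.*

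*Proof:* The argument is symmetric under reversing all arcs and signs, so we may assume that $x^*_v-x^*_i$ is too large.

The tree maintains a level $\varepsilon$, a condition $B\ni x^*$, and an $\varepsilon$-derivation $\Gamma$ from $B$ that $x^*$ satisfies. It also maintains a node $v$, an integer $\beta$, and powers of two $\sigma\le\Lambda\le4K$, such that
$$\beta-\Lambda\le x_v-x_i\le\beta\ \text{ on }F^\varepsilon(\Gamma),\qquad x^*_v-x^*_i\ge\beta+\sigma.\tag{10}$$
Initially $B$ and $\Gamma$ consist of the premise, if there is one, and $\sigma=1$, $\Lambda\ge2K$. We stop whenever $F^\varepsilon(\Gamma)$ is empty.

Suppose that a register $x_u-x_i$ is confined to an interval $S$ on $F^\varepsilon(\Gamma)$. Suppose also that its values in $S$ on $\Omega$ are covered by $O(1)$ *cells*, where a cell is the set of numbers whose words have a given prefix. For each cell that misses $x^*_u-x^*_i$, one query finds a digit excluding it. We read this digit and add it to $B$.

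If all the cells are excluded, then $B$ is a witness. Indeed, we can append to $\Gamma$ the lower bound of $S$, followed by the statement that its upper bound is exceeded. We use this operation in two ways.

(a) If $\Lambda\le2\sigma$, cover $[\beta-\Lambda,\beta]$ by the cells that fix $\lfloor R/K\rfloor$ and $\lfloor(R\bmod K)/\sigma\rfloor$, where $R=x_v-x_i$. They have diameter less than $\sigma$, so all of them are excluded and we are done.

(b) If $u$ is a terminal and $|S|=O(K)$, use the multiples of $K$ in $S$ as cells. Either we obtain a witness, or $x_u^*-x_i^*\in S$. In the latter case we append to $\Gamma$ the bounds of $S$, and then the two inequalities stating that $x_u-x_i=x_u^*-x_i^*$.

While $\Lambda>2\sigma$, we perform the following round. Let $\lambda$ be $\sqrt{\sigma\Lambda}$ rounded down to a power of two. Put $\varepsilon_1=\varepsilon/(2N^2)$ and $\varepsilon_2=\varepsilon_1/(3L)$. The round either finds a witness, or restores (10) at level $\varepsilon_2$ with $\sigma$ or $\Lambda$ replaced by $\lambda$.

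Let $F'=F^{\varepsilon_2}(\Gamma)$, which we may assume to be nonempty. Let $a'$ be its greatest point with $a'_i=0$. If $a'_v\le\beta-\lambda$, replace $(\beta,\sigma)$ by $(\beta-\lambda,\lambda)$, and the round ends.

Otherwise, let $a$ be the least point of $F'$ with $a_i=0$ and $a_v>\beta-\lambda$. For $x\in F'$ with $x_i=0$, the point $(x+4K\mathbf 1)\wedge a'$ satisfies these requirements. Hence
$$a_u-4K\le x_u-x_i\le a'_u\qquad\text{for all }x\in F',\ u\in V.\tag{11}$$

Let $y=y(a_I)$, and define an auxiliary digraph as follows.

- Each arc $uu'$ of $E$, and each inequality $x_{u'}-x_u\ge\beta'$ of $\Gamma$, gives a *forward* arc from $u$ to $u'$. Its length is the corresponding slack at $a'$.
- Each arc $e=uu'$ with $y_e>0$ gives a *backward* arc from $u'$ to $u$, of length $l_e=\lfloor\varepsilon_1/y_e\rfloor$.

Let $\pi_u$ be the distance from $v$ to $u$, and put $\theta=\beta+1-a'_v$.

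*Claim.* Some terminal $j$ has $\pi_j<\theta$.

Otherwise, the point $x$ given by $x_u=a'_u+\max\{0,\theta-\pi_u\}$ lies in $X$, is in the fibre of $a'$, and satisfies $\Gamma$. Moreover
$$M(x)=M(a')+y\,(s(x)-s(a'))\le L\varepsilon_2+N^2\varepsilon_1\le\varepsilon .$$
Since $x_v-x_i=\beta+1$, this contradicts (10). The claim follows.

Take a shortest path from $v$ to $j$. By (6), $s_e(a)\le l_e$ whenever $y_e>0$. So along each arc of the path, $a'-a$ increases by at most the length of that arc. It follows that
$$a'_u-a_u\le a'_v-a_v+\theta-1<\lambda\qquad\text{for every node $u$ of the path.}\tag{12}$$

Consider the statement
$$x^*_u-x^*_i\ge a'_u+\sigma+(\theta-1-\pi_u).$$
It holds for $u=v$. If it holds for $u=j$, then (11), (12) and (b) give a witness. Otherwise, binary search finds an arc of the path such that the statement holds at its start and fails at its end.

*Case 1: The arc is forward.* Then $x^*$ violates the corresponding inequality, which therefore does not belong to $\Gamma$. So some slack is negative, and adding its sign digit to $B$ gives a witness.

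*Case 2: The arc is backward, and comes from $e=uu'$.* Then $s_e(x^*)>l_e$ and $x^*_{u'}-x^*_i\ge a'_{u'}+\sigma$. Choose $k$ with $2^k\le l_e+1<2^{k+1}$, so that $y_e2^k>\varepsilon_1/2$. Add $s_e\ge2^k$ to $B$ and to $\Gamma$. Let $F''$ be the new set $F^{\varepsilon_2}(\Gamma)$, which we may assume to be nonempty.

Let $g$ be the greatest point of $F''$ with $g_{u'}\le a_{u'}$. If $g_I\ge a_I$, then $g\wedge a$ lies in $F^{\varepsilon_2}$ and in the fibre of $a$, and it has $s_e\ge2^k$. Then (6) gives $y_e2^k\le L\varepsilon_2$, a contradiction. So $g_{j'}<a_{j'}$ for some terminal $j'$. By translation,
$$x_{u'}-x_{j'}>a_{u'}-a_{j'}\qquad\text{on }F''.\tag{13}$$

By (11), (12) and (13), we have $a_{j'}-4K\le x_{j'}-x_i<a_{j'}+\lambda$ on $F''$. Apply (b). Unless we obtain a witness, $\Gamma$ now fixes the value of $x_{j'}-x_i$.

If this value is less than $a_{j'}$, the definition of $a$ gives $x_v-x_i\le\beta-\lambda$ on $F^{\varepsilon_2}(\Gamma)$. We then replace $(\beta,\sigma)$ by $(\beta-\lambda,\lambda)$. Otherwise, (12) and (13) give $x_{u'}-x_i>a'_{u'}-\lambda$. We then replace $(v,\beta,\Lambda)$ by $(u',a'_{u'},\lambda)$. This ends the round.

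Each round halves $\log(\Lambda/\sigma)$, up to rounding, so there are $O(\log N)$ rounds. A round makes $O(\log N)$ queries, adds $O(1)$ items to $B$ and $\Gamma$, and divides the level by a polynomial. □

On $\{x\in\Omega: s(x)\geq0\}$, the function $M$ is the sum of polynomially many nonnegative *terms*, of two types. The *digit terms* are obtained by expanding $m_e\lfloor s_e/K\rfloor$ in binary, and are taken to be zero if $s_e<0$. The *piece terms* are
$$T_{C,W}=1_C\cdot w\,|W\cap[p,q]|,$$
where $C$ is a class of $e$ that has an index, and $W\subseteq[-K,3K]$ is a piece of $e$.

**Lemma 12.** *For every $\varepsilon$-witness $B$ there is a tree of depth $O(\log N)$ that, on every $x\in B$, finds a negative slack or a term of value at least $\varepsilon/2$.*

*Proof:* First find the first inequality of the derivation that $x$ violates. It cannot be one that is justified by $B$. So its negation and the preceding inequalities form a list $\Gamma$ that $x$ satisfies, with $F^\varepsilon(\Gamma)=\emptyset$. If no inequality is violated, let $\Gamma$ be the whole derivation.

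By (8), all constraints defining $F^\varepsilon(\Gamma)$ in $\mathbb Z^V$ are *rules* of the form
$$x_u\ge\alpha\ \Longrightarrow\ x_v\ge\min\{x_u,\alpha'\}+\beta .$$
A difference inequality has $\alpha=-\infty$ and $\alpha'=\infty$. Divisibility by $K$ is expressed by the translates of the rule with $u=v$, $\alpha=\alpha'=1$ and $\beta=K-1$. Up to translation by multiples of $K$, there are polynomially many rules.

A rule turns a lower bound $x_u\ge t$, with $t\ge\alpha$, into a lower bound on $x_v$. Among the translates of a rule, the last applicable one gives the best bound.

Propagate bounds starting from $x_o\ge0$. If they stayed bounded, the best bounds would form a point of $F^\varepsilon(\Gamma)$. So some chain of applications leads from a bound $x_u\ge t$ to a bound $x_u\ge t'$ with $t'\ge t+K$. Take a shortest such chain, always using the last applicable translate. Before its end, successive bounds on the same variable increase, and stay within an interval of length less than $K$. Hence the chain uses at most two translates of each rule. Let $\Sigma$ be the polynomial set of rules that it uses.

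The chain itself may be exponentially long, so we shorten it. Start from $x_u\ge t$ and apply all rules of $\Sigma$ in synchronous rounds, keeping the best bounds. Stop when the bound on $x_u$ reaches $t+K$. The *status* of a rule records whether the bound on its premise variable has reached $\alpha$, and whether it has reached $\alpha'$. Statuses change at most $2|\Sigma|$ times.

Suppose that $|V|+2$ consecutive rounds improve some bound without changing a status. Trace the last improvement backwards. We find a cycle of at most $|V|$ rules, none of which has reached its $\alpha'$, that improves a bound $x_v\ge t_1$. On $[t_1,\infty)$, the composition of these rules has the form $t''\mapsto\min\{t''+\beta,\gamma\}$ with $\beta>0$.

Thus $x_v\ge t_1$ implies $x_v\ge\gamma$, and we *jump* to this bound. If $\gamma=\infty$ we stop. Otherwise, one more passage around the cycle changes a status.

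The process therefore stops after polynomially many rounds. Tracing its last bound backwards gives a polynomial sequence of bounds. It starts with $x_u\ge t$, and ends with a bound on $x_u$ of at least $t+K$ or with an infinite bound. Each bound follows from the previous one by a rule or by a jump.

Translate $x$ by a multiple of $K\mathbf 1$ so that $t\le x_u<t+K$. The registers $x_v-K\lfloor x_u/K\rfloor$ allow us to compare the translated coordinates with constants. The first bound holds and the last one fails, so binary search finds a rule or a jump that $x$ violates.

In the case of a jump, $t_1\le x_v<\gamma$. Let $v_0=v,v_1,v_2,\dots$ be the variables on the cycle, and let $\min\{t''+\beta_l,\gamma_l\}$ be the composition of its first $l$ rules. The statement $x_{v_l}\ge\min\{x_v+\beta_l,\gamma_l\}$ takes two queries to check. It holds at the start of the cycle and fails at the end. A second binary search finds a violated rule.

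Since $x\in\Omega$ satisfies $\Gamma$, we have found an arc $e$ for which $s_e<0$ or (7) fails. If $s_e\ge K$, either failure in (7) gives $m_e\lfloor s_e/K\rfloor>\varepsilon$, and we take the leading digit term. If $0\le s_e<K$, a piece term exceeds $\varepsilon$. Another $O(\log N)$ queries identify its class and the appropriate translate of the piece. □

## 5 The Projection onto the Original Space

Apply Lemma 7 with $\bar z=\bar x_I$, as Observation 4 permits. Our goal is to prove that $\mathbb E[M]\ge0$. Let
$$\mathfrak m=\sup\{\varepsilon\,\mathbb E[1_B] : B\text{ is an $\varepsilon$-witness}\},$$
with $\mathfrak m=0$ if there is no witness. This number is finite, because a witness that meets $X_0$ has $\varepsilon<\max_{X_0}M$.

Let $Q=N^{O(\log N)}$ exceed the loss of level in Lemma 11 by a sufficiently large polynomial factor. Let $R_0=N^{O(\log N)}$ be the number of conditions on at most $C_1\log N$ basic features. Put $\eta=N^{-\log N}$ and $\vartheta=\eta/(QR_0)$. These numbers do not depend on $D$, and $\delta\le\vartheta$.

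We write $a\lesssim a'$ if $a\le a'+N^{O(1)}\eta\,\mathfrak m$, and $a\approx a'$ if this holds in both directions. We shall add only polynomially many such relations.

A function $h$ on $\Omega$ is *certified* if it is computed by a tree of depth at most $D$ with the following property. The path to a leaf with value $\lambda\neq0$ has read the features of an $\varepsilon$-witness, with their prescribed values, for some $\varepsilon\ge|\lambda|/Q$. Let $\tilde h$ be the output of the simulation of such a tree, and define
$$\Phi(h)=\mathbb E[\tilde h],\qquad\Delta(h)=\Phi(h)-\mathbb E[h].$$

By Lemma 11, the following suffices for $h$ to be certified. It is computed with $O(\log^2N)$ queries, it satisfies $|h|\le N^{O(1)}\varepsilon$, and it vanishes unless $x$ fails one of two given tests of level at least $\varepsilon$. Call a function *simple* if it depends on $O(1)$ basic features.

**Lemma 13.** *Let $h$ be a sum, with signs, of at most four certified functions $h_k$.*

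*(i) If $h_1/\vartheta$ is certified, then $\Phi(h_1)\approx0$.*

*(ii) If $h\ge0$ on $\Omega$, then $\sum\pm\Phi(h_k)\gtrsim0$.*

*(iii) If $h$ is simple, then $\sum\pm\Delta(h_k)\approx0$.*

*Proof:* Run the trees one after the other, and in (iii) read the features of $h$ as well. Group the leaves of the tree for $h_k$ by their witness. Observation 4 and Lemma 5 give
$$\mathbb E|\tilde h_k|\le QR_0\mathfrak m,\qquad \mathbb E\big[|\tilde h_k|\,1_{\rm false}\big]\le\delta QR_0\mathfrak m .$$

At a leaf that is not false, the outputs are the values of the functions at a common point of $\Omega$. This proves (ii). In particular $\Phi$ does not depend on the choice of the tree, up to $\approx$. Part (i) follows by scaling the tree for $h_1/\vartheta$.

In (iii), we have $\sum\pm\tilde h_k=h$ at every leaf that is not false. Lemma 5 gives $\mathbb E[|h|1_{\rm false}]\le\delta\,\mathbb E|h|$. Hence $\mathbb E|h|\le4QR_0\mathfrak m+\delta\,\mathbb E|h|$, and so $\sum\pm\Phi(h_k)\approx\mathbb E[h]$. □

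Consequently, $\Phi$ and $\Delta$ are additive, up to $\approx$, on every sum of polynomial length whose summands and partial sums are certified.

We next decompose the functions $Y_{e,v}$ by scales. For $j\ge-6$, an integer $\varphi$ and $t\in2^j\mathbb Z$, let $n_j(\varphi,t)$ be the multiple of $2^{j+6}$ nearest to $\varphi-t$, with ties rounded up. Extend $n_j(\varphi,\cdot)$ to $\mathbb R$ by linear interpolation. The following properties are immediate.

- $|n_j(\varphi,\tau)-(\varphi-\tau)|\le2^{j+5}$, and $n_j(\varphi,\tau)=0$ if $|\varphi-\tau|\le30\cdot2^j$.
- $n_{-6}(\varphi,\tau)=\varphi-\tau$ for integer $\tau$.
- $n_j(\varphi,\cdot)$ depends only on $\lfloor\varphi/2^j\rfloor$, and it increases by $2^{j+6}$ when $\varphi$ does.

A *kernel of order $j$ at $p$* is a function $\kappa(x,\tau)$ that depends on $x$ through $O(1)$ basic features and vanishes for $|\tau-p(x)|\le20\cdot2^j$. As a function of $\tau$ it must be continuous and piecewise linear, with values $O(2^j)$, slopes $O(1)$, and $O(1)$ breakpoints in each interval of length $2^j$. For example, $(n_j-n_{j+1})(\varphi_v,\tau)$ is a kernel of order $j$ at $\varphi_v$.

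Let $h_{j,t}(\tau)=\max\{0,1-|\tau-t|/2^j\}$. For $t\in2^j\mathbb Z$, these *hats* sum to 1. Let $Y$ be piecewise linear, with a jump $J(\tau)$ of its slope at $\tau$. Let $\kappa$ be a kernel of order $j$, and let $h$ be a hat, or a product of two hats, of scale $j$ or $j+1$. The derivative of $h\kappa$ has total variation $O(1)$. Integrating by parts twice gives
$$\Big|\sum_\tau J(\tau)h(\tau)\kappa(x,\tau)\Big|=O\big(\mathrm{dev}(Y,\mathrm{supp}\,h)\big).\tag{14}$$

For each node $v$ and each $t\in2^j\mathbb Z$, let $\zeta_{v,j,t}$ be the *separator* given by Lemma 9 for the support of $h_{j,t}$. If $v$ is a terminal, or if this support is not contained in $[0,K-1]$, we use instead a constant that satisfies (9) on all of $\Omega$. If $\mu=0$ in Lemma 9, the sums (14) vanish and any constant will do.

Let $J_{e,v}$ denote the jumps of the slope of $Y_{e,v}$, and define
$$G_{e,v,j,t}=\big(1[\varphi_v>t]-\zeta_{v,j,t}\big)\sum_\tau J_{e,v}(\tau)\,h_{j,t}(\tau)\,(n_j-n_{j+1})(\varphi_v,\tau).$$
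When the sum is nonzero, $\varphi_v$ lies outside the support of the hat. The first factor is then zero unless the test of Lemma 9 fails. By (14), $G_{e,v,j,t}$ is certified.

Only polynomially many of these functions are nonzero, and all of them vanish when $v$ is a terminal. Put $\Delta_{e,v}=\sum_{j,t}\Delta(G_{e,v,j,t})$. The separator does not depend on $e$, and by (4) the jumps cancel at every $v\notin I$. Therefore
$$\sum_{e=uv}(\Delta_{e,v}-\Delta_{e,u})\approx0.\tag{15}$$

**Lemma 14.** *For each arc $e=uv$, there are numbers $\Phi_{C,W}$, one for each piece term of $e$, such that*

*(i) $\displaystyle\sum_{C,W}\big(\Phi_{C,W}-\mathbb E[T_{C,W}]\big)\approx\Delta_{e,v}-\Delta_{e,u}$;*

*(ii) $\Phi_{C,W}\gtrsim\Phi(h)$ for every certified $h\le T_{C,W}$.*

*Proof:* Split the functions $G_{e,u,j,t}$ and $G_{e,v,j,t}$ according to the classes of $e$. The part where $s_e<0$ contributes nothing, since this event is read directly and does not meet $X_0$.

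Fix a class $C$, and let $J$ denote the jumps of $y_e$. Put $j_0=k+1$ if $C$ has index $k$, and $j_0=-6$ if it has no index. Then $q-p<2^{j_0}$ on $C$.

For a kernel $\kappa$ at $p$, define
$$\langle\kappa\rangle_{u,j}=\sum_{t\in2^j\mathbb Z}\Delta\Big(1_C\,\big(1[p>t]-\zeta_{u,j,t}\big)\sum_\tau J(\tau)h_{j,t}(\tau)\kappa(x,\tau)\Big).$$
Define $\langle\kappa\rangle_{v,j}$ in the same way, using $q$, the grid $d+2^j\mathbb Z$, and the separators $\zeta_{v,j,t-d}$. Write
$$n_j(\tau)=n_j(\varphi_u,\tau),\qquad n_j'(\tau)=n_j(\varphi_v,\tau-d),$$
$$\psi_j=n_j-n_{j+1},\qquad\psi'_j=n'_j-n'_{j+1},\qquad\chi_j=n_j'-n_j .$$
Since $d\equiv-b_e\pmod K$, the contribution of $C$ to $\Delta_{e,v}-\Delta_{e,u}$ is $\sum_j(\langle\psi'_j\rangle_{v,j}-\langle\psi_j\rangle_{u,j})$.

*Step 1: The scales $j\ge j_0$.* At these scales, $\psi_j'$ and $\chi_j$ are kernels of order $j$ both at $p$ and at $q$. To see that $\chi_j$ depends on $O(1)$ digits, note that $\lfloor\varphi_v/2^j\rfloor-\lfloor\varphi_u/2^j\rfloor$ takes at most three consecutive values on $C$. So the residues of these two numbers modulo $2^6$ determine their difference, and hence determine $\chi_j$.

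*Claim.* If $j\ge j_0$ and $\kappa$ is a kernel of order $j$ at $p$ and at $q$, then $\langle\kappa\rangle_{u,j}\approx\langle\kappa\rangle_{v,j}$ and $\langle\kappa\rangle_{u,j}\approx\langle\kappa\rangle_{u,j+1}$.

To compare two of these expressions, refine both systems of hats by their pairwise products. Each hat splits into $O(1)$ products. Let $g$ be the sum (14) for the product of two hats centred at $t$ and $t'$. When $g\ne0$, both $p$ and $q$ lie on the same side of both supports, so the two threshold indicators agree. Multiplying $1_Cg$ by the first factor of either expression gives a certified function, by (14). The two functions differ by $1_C$ times $g$ times a difference of separators, which is simple. Lemma 13(iii) proves the claim.

Now $\psi'_j-\psi_j=\chi_j-\chi_{j+1}$. By the claim,
$$\langle\psi'_j\rangle_{v,j}-\langle\psi_j\rangle_{u,j}\approx\langle\chi_j\rangle_{u,j}-\langle\chi_{j+1}\rangle_{u,j+1}.$$
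All these expressions vanish once $2^j\ge K$, because the separators are then constant. So the contribution of $C$ is, up to $\approx$,
$$\sum_{j<j_0}\big(\langle\psi'_j\rangle_{v,j}-\langle\psi_j\rangle_{u,j}\big)+\langle\chi_{j_0}\rangle_{u,j_0}.\tag{16}$$
If $C$ has no index, then $\chi_{-6}(\tau)=q-p=0$ at every integer $\tau$, and (16) vanishes. From now on $C$ has index $k$.

*Step 2: Splitting into pieces.* Only hats supported in $(-K,3K)$ contribute to (16). We may therefore replace $J$ by $\sum_WJ_W$, where $W=[\alpha,\alpha']$ ranges over the pieces in $[-K,3K]$. Here $J_W$ equals $w$ at $\alpha$ and $-w$ at $\alpha'$. Put $\lambda_W=\min\{2^k,|W|\}$. Since $j\le k+1$, the sum (14) for $J_W$ is $O(w\lambda_W)$.

Fix one hat in (16). Only the pieces with an endpoint in the interior of its support contribute to it. For each such piece, the function $\zeta_W$ of Lemma 10 agrees with the threshold indicator whenever the tests of $W$ are passed and a sum (14) for this hat is nonzero.

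Among these pieces, choose $W^*$ with $w\lambda_W$ largest. Replace the separator of the hat by $\zeta_{W^*}$. Then split the sum over the pieces. Finally, in the summand of $W$, replace $\zeta_{W^*}$ by $\zeta_W$. All the functions that occur are certified, and each replacement adds a simple function. By Lemma 13, the value changes only up to $\approx$.

Now sum over the hats, of which at most four matter for each piece and scale. Define
$$a_j=1_C\sum_\tau J_W(\tau)\big(1[p>\tau]-\zeta_W\big)\psi_j(\tau).$$
Define $a_j'$ likewise with $q$ and $\psi'_j$, and $a_*$ with $p$ and $\chi_{j_0}$. Then (16) becomes
$$\sum_W\Big(\sum_{j<j_0}\big(\Delta(a'_j)-\Delta(a_j)\big)+\Delta(a_*)\Big).$$

For integer $\tau$, we have $\sum_{j<j_0}(\psi_j'-\psi_j)+\chi_{j_0}=q-p$. Since $n'_{j_0}$ vanishes on $[p,q]$, we also have
$$1[q>\tau]\sum_{j<j_0}\psi'_j-1[p>\tau]\sum_{j<j_0}\psi_j+1[p>\tau]\,\chi_{j_0}=(q-\tau)^+-(p-\tau)^+ .$$
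The two values of $J_W$ sum to zero, so $\zeta_W$ cancels and
$$\sum_{j<j_0}(a'_j-a_j)+a_*=T_{C,W}\quad\text{on }\Omega.\tag{17}$$
Thus (i) holds with $\Phi_{C,W}=\sum_{j<j_0}(\Phi(a_j')-\Phi(a_j))+\Phi(a_*)$.

*Step 3: Proof of (ii).* Let $h_0$ equal $w\lambda_W$ at the points of $C$ that fail a test of $W$, and zero elsewhere. This function is certified. The functions $a_j$ and $a_j'$ vanish where $h_0$ does, and are $O(w\min\{2^j,|W|\})$.

The terms of (17) with $2^j<\vartheta\lambda_W$ have $\Phi\approx0$, by Lemma 13(i). Their sum is $O(\vartheta)h_0$. Let $P$ be the sum of the other terms.

There are $O(\log^2N)$ scales with $\vartheta\lambda_W\le2^j\le2\lambda_W$, and each takes $O(1)$ queries. At any larger scale $j<j_0$ we have $2^j>|W|$, and hence
$$a_j=1_C\,w\,\big(1[p>\alpha]-\zeta_W\big)\big(\psi_j(\alpha)-\psi_j(\alpha')\big).$$
Sums of these functions over consecutive scales telescope. Since $n_j(\alpha)-n_j(\alpha')$ depends on six digits, such a sum takes $O(1)$ queries. The same holds for $a'_j$.

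So $P$ and its partial sums are certified, and $\Phi_{C,W}\approx\Phi(P)$. If $h\le T_{C,W}$, then $P+O(\vartheta)h_0-h\ge0$ on $\Omega$. Lemma 13 gives $\Phi(P)\gtrsim\Phi(h)$. □

*Proof of Theorem 2.* By (15) and Lemma 14(i),
$$\mathbb E[M]\approx\sum_{T\text{ digit term}}\mathbb E[T]+\sum_{e}\sum_{C,W}\Phi_{C,W}.\tag{18}$$
If $\mathfrak m=0$, Lemma 14(ii) with $h=0$ shows that $\mathbb E[M]\ge0$.

Otherwise, choose an $\varepsilon$-witness $B$ with $\varepsilon\,\mathbb E[1_B]\ge\mathfrak m/2$. Consider the tree that reads the features of $B$ and, if $x\in B$, runs the procedure of Lemma 12. When it finds a negative slack or a digit term, let it also read the digits concerned.

For each term $T$, let $h_T=\varepsilon/2$ if this tree outputs $T$, and $h_T=0$ otherwise. Give false leaves the value zero. Then $h_T$ is certified by $B$, and $h_T\le T$. For a digit term, $\tilde h_T\le T$ as well, so $\mathbb E[T]\ge\Phi(h_T)$. For a piece term, Lemma 14(ii) gives $\Phi_{C,W}\gtrsim\Phi(h_T)$.

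On $B\cap X_0$ no slack is negative, so the simulation outputs a term unless it reaches a false leaf. By (18) and Lemma 5,
$$\mathbb E[M]\gtrsim\sum_T\Phi(h_T)\ge\frac\varepsilon2(1-\delta)\,\mathbb E[1_B]\ge\frac{\mathfrak m}5 .$$
Since $N^{O(1)}\eta<1/5$ for large $N$, again $\mathbb E[M]\ge0$.

By Lemma 7, $c\bar x\ge\int_0^1f(z(\theta))\,d\theta$. As $z(\theta)_o=0$ for $0\le\theta<1$, the right side is at least $\min\{cx:x\in X_0\}$. The vector $c$ was arbitrary, so $\bar x\in\mathrm{conv}(X_0)$. □

## 6 Arbitrary Right-Hand Sides

We first record a consequence of Lemma 7. If $x\in\mathrm{conv}(X_0)$ and $\bar z=x_I$, then $cx\ge\int_0^1f(z(\theta))\,d\theta$ for every $c$. By separation, we obtain the following.

**Observation 15.** *Every $x\in\mathrm{conv}(X_0)$ can be written as $\int_0^1x(\theta)\,d\theta$, where $x(\theta)$ is a step function with values in the fibre of $K\lfloor x_I/K+\theta\mathbf 1\rfloor$.*

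*Proof of Theorem 1.* We may assume that the set is nonempty. Since $A$ is totally unimodular, its columns can be signed so that every row with two nonzero entries has one $+1$ and one $-1$ (see [16]). After adding a terminal $o$ with $x_o=0$, all constraints have the form $x_v-x_u\ge b_{uv}$. From now on $n=|V|$.

The recession cone of the linear relaxation has at most $n^2$ defining inequalities and is generated by integer vectors. Subtracting nonnegative integer multiples of the generators moves every feasible point into a fixed bounded set. Hence the convex hull is the sum of this cone and the convex hull of the feasible points with $|x_v-x_u|\le U$ for all $u,v$, provided $U$ is large.

It therefore suffices to treat, for $b\in\mathbb R^E$, the polytope
$$P(b)=\mathrm{conv}\{x\in\mathbb R^V: x_o=0,\ x_I\in\mathbb Z^I,\ x_v-x_u\ge b_{uv}\text{ for all }uv\in E\}.$$
Below, $\chi$ ranges over $\{0,\pm1\}^E$. We use the standard bound on the encoding length of the vertices and extreme rays of a rational polyhedron [16, Theorem 10.2].

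*Step 1: Bounding the entries.* Consider the pointed polyhedron of all $b''$ such that
$$\lfloor\chi b\rfloor\le\chi b''\le\lceil\chi b\rceil\ \text{ if }|\chi b|\le n,\qquad\chi b''\le-n\ \text{ if }\chi b<-n .$$
It contains $b$, and its vertices and extreme rays have encoding length $n^{O(1)}$. By Carathéodory's theorem and rounding, $b=b'+\rho$, where $b'$ lies in this polyhedron, $\|b'\|_\infty\le2^{n^{O(1)}}$, and $\rho$ is an integer vector in its recession cone.

Let $P'=\{d: d_o=0,\ d_v-d_u\ge\rho_{uv}\text{ for all }uv\in E\}$. We claim that $P(b)=P(b')+P'$. The inclusion $\supseteq$ holds because $P'$ is integral.

Conversely, let $x$ be a vertex of $P(b)$. The arcs with slack less than 1 connect $V$, since otherwise a component could be shifted by $\pm1$. Take a spanning tree of such arcs. Let $d$ be the integer vector with $d_o=0$ that makes the tree tight for $\rho$. On the tree, $x-d$ has the same slacks for $b'$ as $x$ has for $b$.

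Let $e$ be any other arc, and let $\chi$ be its fundamental cycle, with $\chi_e=1$. Since $s_e(x)\ge0$, we have $\chi b\le n$. Hence the slack of $d$ on $e$ is $-\chi\rho\ge0$. If $\chi\rho=0$, then $x-d$ has slack $s_e(x)$ on $e$. Otherwise $\chi b'\le-n$, and this slack is positive. Thus $d\in P'$ and $x-d\in P(b')$, which proves the claim.

*Step 2: Bounding the denominators.* Write $b'=\sum_k\mu_kb^k$, a convex combination with positive coefficients of at most $|E|+1$ vertices of the polytope
$$\{b'':\lfloor\chi b'\rfloor\le\chi b''\le\lceil\chi b'\rceil\text{ for all }\chi\}.$$
Each $b^k$ is rational, with encoding length $n^{O(1)}$. We claim that
$$P(b')=\Big\{\sum_k\mu_kx^k : x^k\in P(b^k),\ \text{all }x_I^k\text{ equal}\Big\}.\tag{19}$$

A vertex $x$ of $P(b')$ is determined by $x_I$ and a spanning forest of tight arcs with one terminal in each component. Let $x^k$ be determined by the same data for $b^k$. Then $x=\sum_k\mu_kx^k$. Each slack of $x$ has the form $\kappa-\chi b'$ with $\kappa$ integer. The corresponding slack of $x^k$ is $\kappa-\chi b^k$, which is also nonnegative. This proves $\subseteq$ in (19).

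For the converse, apply Observation 15 to each $x^k$, after scaling. The points $x^k(\theta)$ all have the integer coordinates $\lfloor x_I^k+\theta\mathbf 1\rfloor$, which do not depend on $k$. So $\sum_k\mu_kx^k(\theta)\in P(b')$ for $0\le\theta<1$, and we integrate.

After multiplication by a common denominator $K$, each $P(b^k)$ is covered by Theorem 2 with $N=n^{O(1)}$. Combining these formulations through (19), and adding the inequalities for $P'$ and for the recession cone, we obtain an extended formulation of size $2^{O(\log^7n)}$. □
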